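# Smoothing Sensitivity of Priorconditioned Reweighting Methods for Deterministic and Bayesian Linear Inverse Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sparsity-promoting reconstructions are often computed by iteratively reweighted least squares (IRLS) with a smoothing parameter $\varepsilon$. Priorconditioning counters the ill-conditioning that a small $\varepsilon$ causes in each least squares problem, and experiments suggest that it makes the whole iteration insensitive to $\varepsilon$. We study this question for $\ell_p$ penalties with $1\le p<2$ and the discrepancy principle, and show that the answer depends on the sparsifying transform. If its rows are independent, then $O(\log^2(1/\varepsilon))$ reweightings suffice, without any sparsity or null space assumption. If the transform is redundant, then the worst-case number is $\varepsilon^{-(2-p)+o(1)}$, even when one priorconditioned Krylov step solves every subproblem exactly. The hard problems have dimension $O(\log(1/\varepsilon))$ and well-conditioned data. The slow behavior occurs from the standard initialization and survives rounding and inexact solves. In particular, IRLS can take exponentially many steps in the dimension for every $p\in[1,2)$.

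**Key words.** priorconditioning, iteratively reweighted least squares, discrepancy principle, majorization minimization, iteration complexity

## 1. Introduction

Many reconstruction tasks lead to a linear inverse problem $b=Ax+e$, with a known matrix $A\in\mathbb R^{M\times N}$ and noise $e$. When $\Psi x$ is expected to be sparse for a transform $\Psi\in\mathbb R^{K\times N}$, both deterministic and hierarchical Bayesian methods use the IRLS iteration

$$
x_{\ell+1}=\arg\min_x\ \|Ax-b\|_2^2+\mu_{\ell+1}\|W_{\ell+1}\Psi x\|_2^2 . \tag{1.1}
$$

For $\ell_p$ regularization, the majorization minimization (MM) weights are $W_{\ell+1}=\operatorname{diag}((\Psi x_\ell)^2+\varepsilon^2)^{(p-2)/4}$. The diagonal entries of $W_{\ell+1}^2$ can differ by a factor of order $\varepsilon^{-(2-p)}$, which makes (1.1) ill-conditioned.

Lindbloom, Pasha, Glaubitz, and Marzouk [12] address this with priorconditioned generalized Krylov (PS-GKS) and Golub–Kahan (PS-GKB) methods that accept an arbitrary $\Psi$. Their eigenvalue bounds concern one subproblem with fixed weights. On the basis of an experiment with an invertible $\Psi$, they argue that $\varepsilon$ needs no tuning and may simply be chosen small [12, §5.1.1]. This can hold in general only if the outer iteration, with exact solves, is itself insensitive to $\varepsilon$.

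Existing theory does not decide this. Chan and Mulet [5] and Beck [2] prove rates whose constants depend on $\varepsilon$. For the $p$-Poisson problem, Diening, Fornasier, Tomasi, and Wank [7] prove a contraction factor of the form $1-c\varepsilon^{2-p}$. They also show that the factor cannot be independent of $\varepsilon$, but their example is delayed by only $O(\log\log(1/\varepsilon))$ steps. Other convergence results use a null space property and an adaptive $\varepsilon$ [6, 11], or a modified method [8, 13, 14]. Known negative results include stagnation at $\varepsilon=0$ from a special starting point [14], failure of an adaptive rule for $\varepsilon$ [1], and a one-step lower bound for nuclear norm IRLS [10].

### Our contribution

1. If $\Psi$ has independent rows, we prove that IRLS with the discrepancy principle reaches any fixed relative accuracy in $O(\log^2(1/\varepsilon))$ steps (Theorem 4.1). The problem enters only through $\log K$ and a signal-to-noise type quantity $\kappa$.
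2. For redundant $\Psi$, we construct problems with $\kappa\le7$, $\Psi^T\Psi=I$, and $K=O(\log(1/\varepsilon))$ on which IRLS needs $\varepsilon^{-(2-p)+o(1)}$ steps (Theorem 4.2). Throughout these steps, it improves on its first iterate by at most a constant factor. The exponent is optimal for every $p\in[1,2)$.
3. We prove that the slow trajectory tolerates errors that are polynomially small in $\varepsilon$. The lower bound therefore holds for inexact solvers and for rational data of polynomial length (Corollary 4.3).

Fitting a problem to a prescribed trajectory is a known technique [4, 15], and nested constructions with exponentially long runs go back to Klee and Minty [9]. Our main new tool is Lemma 5.1, which realizes the digits of a counter by stable IRLS trajectories.

### Outline

Section 2 describes the deterministic and Bayesian weights. Section 3 gives a general upper bound and explains the mechanism. Section 4 contains the main results, and Section 5 constructs the hard problems. Section 6 discusses what remains open.

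## 2. Application to deterministic and Bayesian inverse problems

### 2.1. The MM approach and the discrepancy principle

Throughout, $1\le p<2$, $q=2-p$, and $p'$ is the conjugate exponent of $p$. Operations on vectors are componentwise, and $\sum$ without an index sums over components. We assume $\ker A\cap\ker\Psi=\{0\}$. For a discrepancy level $\nu$, set

$$
\mathcal F=\{x:\|Ax-b\|_2\le\nu\},\qquad R=\min_{x\in\mathcal F}\|\Psi x\|_p ,
$$

and assume $R>0$. We study the iteration

$$
x_0=0,\qquad x_{\ell+1}=\mathcal T(x_\ell):=\arg\min_{x\in\mathcal F}\sum\frac{(\Psi x)^2}{h(\Psi x_\ell/\varepsilon)} . \tag{2.1}
$$

The MM weights correspond to $h(t)=(1+t^2)^{q/2}$. If some $x$ has residual less than $\nu$, then (2.1) is (1.1) with $\mu_{\ell+1}$ selected by the discrepancy principle.

Let $\Pi$ be the orthogonal projector onto $(A\ker\Psi)^\perp$. Define

$$
\Lambda=\max_{\|\Psi x\|_p\le1}\|\Pi Ax\|_2,\qquad
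\kappa=\max\Big\{1,\ \inf_{\|Ax-b\|_2<\nu}\frac{\Lambda\|\Psi x\|_p}{\nu-\|Ax-b\|_2}\Big\}.
$$

Thus $\kappa$ compares the size of the signal with the slack in the discrepancy constraint. It does not involve $\varepsilon$.

### 2.2. The IAS approach

Our lower bound applies to every *admissible* $h$. By this we mean that $h$ is even, smooth, and strictly increasing on $[0,\infty)$, that $h'$ and $h''$ are bounded, and that

$$
h(0)=1,\qquad t^q\le h(t)\le(1+t)^q,\qquad t\,h'(t)\le h(t)\qquad(t\ge0). \tag{2.2}
$$

The MM function is admissible. So are the weights of the iterative alternating sequential (IAS) algorithm for a fixed generalized gamma hyper-prior $\mathcal{GG}(r,\beta,\vartheta)$ in the convex range $r\ge1$, $r\beta>3/2$ [3]. Its variance update is $\theta=\theta_0h(\Psi x/\varepsilon)$, where $h\ge1$ and

$$
h(t)^{r+1}-h(t)=t^2,\qquad \theta_0=\vartheta\big(\beta-\tfrac{3}{2r}\big)^{1/r},\qquad \varepsilon^2=(2r\beta-3)\theta_0 .
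$$

This equation and its derivatives give admissibility with $q=2/(r+1)$.

## 3. Background

### 3.1. A bound for arbitrary transforms

For the MM weights, write

$$
y_\ell=\Psi x_\ell,\qquad \hat y_\ell=(y_\ell^2+\varepsilon^2)^{1/2},\qquad \theta_\ell=\hat y_{\ell-1}^{\,q},\qquad g_\ell=y_\ell/\theta_\ell,\qquad S_\ell=\|\hat y_\ell\|_p .
$$

Concavity of $t\mapsto t^{p/2}$ gives the majorization

$$
\sum(y^2+\varepsilon^2)^{p/2}\le S_{\ell-1}^p+\frac p2\sum\frac{y^2-y_{\ell-1}^2}{\theta_\ell}. \tag{3.1}
$$

Hence $S_1\ge S_2\ge\cdots$. Moreover, $\|y_\ell\|_p\le S_\ell\le\|y_\ell\|_p+\varepsilon K^{1/p}$. Since $y_1$ minimizes the Euclidean norm over $\Psi\mathcal F$,

$$
\|y_1\|_2\le R,\qquad \|y_1\|_p\le K^{1/p-1/2}R. \tag{3.2}
$$

The following is a version of the known sublinear rate [2]. We include it to make the exponent explicit.

**Proposition 3.1.** *Consider the MM weights, with $0<\delta\le1$ and $\varepsilon K^{1/p}\le\delta R/20$. Then $\|\Psi x_\ell\|_p\le(1+\delta)R$ for all $\ell\ge17\delta^{-1}(R/\varepsilon)^{2-p}$.*

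*Proof.* Let $\Phi(y)=\frac1p\sum[(y^2+\varepsilon^2)^{p/2}-\varepsilon^p]$ and $V=R^2\varepsilon^{-q}$, and let $y^\star\in\Psi\mathcal F$ attain $R$. Then

$$
\sum y_\ell^2/\theta_{\ell+1}\le2\Phi(y_\ell)\le2\Phi(y_1)\le V,\qquad \sum(y^\star)^2/\theta_{\ell+1}\le V .
$$

Compare $y_{\ell+1}$ with $y_\ell+\tau(y^\star-y_\ell)$ in (3.1), for $0\le\tau\le1$. By convexity of $\Phi$, the gap $\Delta_\ell=\Phi(y_\ell)-\Phi(y^\star)$ satisfies $\Delta_{\ell+1}\le(1-\tau)\Delta_\ell+2\tau^2V$. Taking $\tau=2/(\ell+1)$ gives $\Delta_\ell\le8V/\ell$ by induction. Therefore $\|y_\ell\|_p^p\le R^p+K\varepsilon^p+16V/\ell\le(1+\delta)R^p$. ∎

### 3.2. An illustrative example

The following heuristic motivates both main results. Let $p=1$. An entry of $y_\ell$ grows by about the modulus of the corresponding entry of $g_\ell$ in each step. If that modulus stays well above one, the entry leaves the scale $\varepsilon$ in about $\log(1/\varepsilon)$ steps.

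Now suppose that two entries of $g_\ell$ alternate between $(4,0)$ and $(0,4)$. Their time averages indicate that both entries of $y_\ell$ should grow, yet each is reset to zero every other step. Such an oscillation lowers the objective by only $O(\varepsilon)$ per step, so it might last for $1/\varepsilon$ steps.

If $\Psi$ has independent rows, the direction of $g_\ell$ is determined by the data residual, which cannot oscillate so cheaply. If $\Psi$ is redundant, then $g_\ell$ has a component in $\ker\Psi^T$ that the residual does not control.

## 4. Analysis of the smoothing parameter

### 4.1. Transforms with independent rows

This case includes invertible transforms and the usual one-dimensional difference operators.

**Theorem 4.1.** *Let $\operatorname{rank}\Psi=K$ and $\kappa<\infty$. Consider the MM weights, with $0<\delta\le1$ and $\varepsilon K^{1/p}\le\delta R/20$. There is an absolute constant $C$ such that $\|\Psi x_\ell\|_p\le(1+\delta)R$ for all*

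$$
\ell\ge C\kappa^2\delta^{-4}\log(2K)\log^2(R/\varepsilon).
$$

The proof telescopes the weights, as is done for damped IRLS in [14]. The curvature of the discrepancy constraint takes the place of damping.

*Proof.* Put $\hat A=\Pi A\Psi^\dagger$ and $\hat b=\Pi b$. Since $\Psi$ is onto, $\Psi\mathcal F=\{y\in\mathbb R^K:\|\hat Ay-\hat b\|_2\le\nu\}$ and $\|\hat A\|_{p\to2}=\Lambda$. With $r_\ell=\hat b-\hat Ay_\ell$, the optimality conditions for $\ell\ge1$ read

$$
g_\ell=\hat A^Tr_\ell/\mu_\ell,\qquad \|r_\ell\|_2=\nu,\qquad \mu_\ell>0 .
$$

Set $m_\ell=\|\hat A^Tr_\ell\|_{p'}$, $v_\ell=\hat A^Tr_\ell/m_\ell$, and $e_\ell=\sum y_\ell^2/\theta_\ell$. For every $y$,

$$
m_\ell\|y\|_p\ge\langle r_\ell,\hat Ay\rangle\ge\mu_\ell e_\ell+\nu\big(\nu-\|\hat Ay-\hat b\|_2\big).
$$

It follows that

$$
\mu_\ell e_\ell\le m_\ell R,\qquad m_\ell\ge\nu\Lambda/\kappa,\qquad |g_\ell|\ge(e_\ell/R)|v_\ell|. \tag{4.1}
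$$

For $\ell\ge2$, inequality (3.1) and the equality of the residual norms give

$$
S_{\ell-1}^p-S_\ell^p\ge p\langle g_\ell,y_{\ell-1}-y_\ell\rangle=\frac{p\,\|r_\ell-r_{\ell-1}\|_2^2}{2\mu_\ell}.
$$

Also $\|v_\ell-v_{\ell-1}\|_{p'}\le2\Lambda\|r_\ell-r_{\ell-1}\|_2/m_\ell$ and $\Lambda R/\nu\le\kappa$. Together with (4.1), this yields

$$
\|v_\ell-v_{\ell-1}\|_{p'}^2\le8\kappa^2\,(S_{\ell-1}^p-S_\ell^p)/e_\ell. \tag{4.2}
$$

Let $w=\lceil20\delta^{-1}\log(R/\varepsilon)\rceil$ and $\xi=\delta^2/(12800\kappa^2w)$. Fix $j\ge1$, write $S=S_j$, and suppose that $S_{j+w}\ge(1-\xi)S$. We claim that $S\le(1+\delta)R$. In what follows, $\ell$ ranges over $j+1,\dots,j+w$.

By Hölder's inequality,

$$
e_\ell\ge\|y_\ell\|_p^2/S_{\ell-1}^q\ge(1-\delta/10)^2S^p\ge S^p/2 .
$$

By (4.2) and the Cauchy–Schwarz inequality, $\sum_\ell\|v_\ell-v_{\ell-1}\|_{p'}\le(32\kappa^2w\xi)^{1/2}=\delta/20$. The componentwise minimum of the vectors $|v_\ell|$ thus has norm at least $1-\delta/20$. By (4.1),

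$$
\big\|\min_\ell|g_\ell|\big\|_{p'}\ge(1-\delta/10)^2(1-\delta/20)\,S^p/R .
$$

On the other hand, $|g_\ell|\le(\hat y_\ell/\hat y_{\ell-1})\,\hat y_{\ell-1}^{\,p-1}$. Take the geometric mean over $\ell$. The quotients telescope, and the arithmetic–geometric mean inequality applied to $\hat y_{\ell-1}^{\,p}$ gives

$$
\big\|\min_\ell|g_\ell|\big\|_{p'}\le(S/\varepsilon)^{1/w}S^{p-1}.
$$

Hence $(S/R)^{1-1/w}\le\exp(\delta/20)(1-\delta/10)^{-2}(1-\delta/20)^{-1}$. Since $w\ge20$, we obtain $S/R\le\exp(0.35\delta)\le1+\delta$, as claimed.

Consequently, while $S_j>(1+\delta)R$, every $w$ steps reduce $S_j$ by at least the factor $1-\xi$. By (3.2), $S_1\le2KR$. At most $w\lceil\xi^{-1}\log(2K)\rceil$ further steps are therefore needed. ∎

### 4.2. Redundant transforms

Without the rank assumption, Theorem 4.1 fails by as much as Proposition 3.1 allows.

**Theorem 4.2.** *Let $1\le p<2$, let $h$ be admissible, and let $0<\gamma<2-p$. There are constants $c,C>0$ such that, for every sufficiently small $\varepsilon$, some problem $(A,\Psi,b,\nu)$ has the following properties.*

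*(a) The matrix $A$ is a single row of norm one, and*

$$
\Psi^T\Psi=I,\qquad \kappa\le7,\qquad c\le R\le1,\qquad c\log(1/\varepsilon)\le K\le C\log(1/\varepsilon).
$$

*(b) Every sequence with $\|x_0\|_2\le\varepsilon^C$ and $\|x_{\ell+1}-\mathcal T(x_\ell)\|_2\le\varepsilon^C$ satisfies*

$$
\|\Psi x_\ell\|_p\ge cK^{1/p-1/2}R\quad\text{and}\quad\|x_\ell\|_2\le C\qquad\text{for }1\le\ell\le\varepsilon^{-(2-p)+\gamma}. \tag{4.3}
$$

*Proof.* See Section 5. ∎

By (3.2), the approximation ratio in (4.3) is, up to a constant, the one already guaranteed by the first iterate.

Because $A$ has one row, the priorconditioned matrix $A(W_\ell\Psi)^\dagger$ has rank one. One Golub–Kahan step then solves each subproblem exactly, so PS-GKB reproduces (2.1). The spectral clustering described in [12, §4.2] is perfect here, and the factor $\varepsilon^{-(2-p)}$ reappears as the number of outer iterations.

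**Corollary 4.3.** *With adjusted constants, (4.3) also holds in each of the following settings. In each, IRLS needs at least $2^{cK}$ steps.*

1. *The iteration (2.1) for rational data of total length $O(K^3)$ bits.*
2. *The iteration (1.1) with any fixed $0<\mu\le\varepsilon^C$, where now $R=\min\{\|\Psi x\|_p:Ax=b\}$.*
3. *The iteration (2.1) with $\Psi=I$ and $\nu=0$.*

*Proof.* The problem built in Section 5 has $b=2\nu$ and $c\le\nu\le1$. Thus $\mathcal T(x)=\nu J^{-1}A^T/(AJ^{-1}A^T)$, where $J=\Psi^TW^2\Psi$ and $W^2=\operatorname{diag}(\varepsilon^{-q}/h(\Psi x/\varepsilon))$. For bounded $x$, the eigenvalues of $J$ lie in $[c,\varepsilon^{-q}]$. Rounding each datum to $O(\log(1/\varepsilon))$ bits therefore changes each step by less than the tolerance in (b). This proves the first claim.

For the second, replace $b$ by $\nu$. The solution of (1.1) is then $\mathcal T(x_\ell)$ times a factor between $(1+\mu\varepsilon^{-q})^{-1}$ and $1$, so (b) applies again. For the third, describe the affine space $\{\Psi x:Ax=\nu\}$ by linear equations in $y=\Psi x$. ∎

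The third case shows that the dependence on $\kappa$ in Theorem 4.1 cannot be removed.

## 5. Construction of the hard problems

We work with $\varepsilon=1$ and rescale at the end. We will construct vectors $y_0,\dots,y_{T-1}$ and a much smaller vector $y_*$ such that, with $y_{-1}=0$,

$$
\big\langle y_k/h(y_{k-1}),\,y_j\big\rangle\ \text{ does not depend on }j\in\{0,\dots,T-1,*\}\qquad(0\le k<T). \tag{5.1}
$$

This is the optimality condition for the weighted least squares problem over the affine hull of these vectors. Hence IRLS on that affine space visits $y_0,\dots,y_{T-1}$ in order.

To keep the dimension small, we divide the coordinates into $D+1$ groups of bounded size. Each group follows one digit of a counter in base $m$.

### 5.1. Parameters and state graphs

Choose an integer $s$ with $\eta:=(q/2)^s\le\min(\gamma,q^2)/40$, an integer $n\ge(s+8)/\eta^2$, and then a large integer $m\ge3$. These remain fixed, while a parameter $\Omega$ tends to infinity. Constants $C$ depend only on $p,\gamma,h$, and all estimates are for sufficiently large $\Omega$. Put

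$$
Z=\Omega^{1/p},\quad G=\Omega^{1/n},\quad D=\Big\lfloor\frac{(q/p-6\eta)\log\Omega}{\log(36mn)}\Big\rfloor,\quad P_i=2nm^i,\quad T=P_{D+1}.
$$

Set $E_{D+1}=\Omega/D$ and $u_{D+1}=0$. For $0\le i\le D$, set $E_i=E_{i+1}/(12mn)$ and $u_i=3^{-i}E_0$. For large enough $m$,

$$
Z^{q-\gamma/2}\le\Omega^{q/p-7\eta}\le T\le C\Omega,\qquad u_D\ge\Omega^{2-2/p+5\eta}. \tag{5.2}
$$

For $0\le i\le D$ and $k\in\mathbb Z$, define the *state* $\sigma_i(k)$ and its *height* as follows.

- If $\operatorname{dist}(k,P_i\mathbb Z)\le n$, the state is $k\bmod P_{i+1}$. Its height is $n-\operatorname{dist}(k,P_i\mathbb Z)$.
- Otherwise, the state is the pair $(\lfloor k/P_i\rfloor\bmod m,\ k\bmod n)$. Its height is $0$.

The directed graph $\Gamma_i$ has these states as vertices and the pairs $\sigma_i(k-1)\to\sigma_i(k)$ as edges. We add a vertex $\iota$ with one edge $\iota\to\sigma_i(1)$, and an isolated vertex $*$. We write $e^-$ and $e^+$ for the tail and head of an edge $e$.

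Apart from $\iota$ and $*$, the graph $\Gamma_0$ is a cycle. For $i\ge1$, the graph consists of $m$ paths whose height rises to $n$ and falls again. They are joined cyclically through $m$ waiting loops of length $n$. Each loop is left at a *fork*, which has two children of height $0$. Each child has only one incoming edge. No other vertex has two outgoing edges.

Assign the *budgets*

$$
w(\sigma)=u_i(E_i/u_i)^{\operatorname{height}(\sigma)/n},\qquad w(\iota)=E_i,\qquad w(*)=\Omega .
$$

All budgets lie in $[u_D,\Omega]$, and those of adjacent vertices differ by a factor of at most $G$.

### 5.2. Realizing a prescribed kernel

A *profile* is a real function $y$ on the vertices of $\Gamma_i$. Each profile will become one coordinate. A *kernel* is a function $H(e,\sigma)$ of an edge and a vertex. The kernel and the edge costs of a profile are

$$
H_y(e,\sigma)=\frac{y(e^+)\,y(\sigma)}{h(y(e^-))},\qquad \operatorname{cost}_y(e)=\frac{y(e^+)^2}{h(y(e^-))}.
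$$

A profile is *damped* if $\operatorname{cost}_y(f)\le\operatorname{cost}_y(e)$ whenever $f^-=e^+$ and $y(e^+)\ne0$. This property will give stability.

We write $H\equiv H'$ if $H(e,\sigma)-H'(e,\sigma)$ does not depend on $\sigma$. We use the seminorm

$$
\|H\|=\max_{e,f}\max\Big\{\frac{|H(e,f^+)-H(e,f^-)|}{w(f^+)},\ \frac{|H(e,*)-H(e,\iota)|}{\Omega}\Big\}.
$$

**Lemma 5.1.** *Let $H$ be a kernel on $\Gamma_i$ with $\|H\|\le G^2$ such that*

$$
H(e,e^+)-H(e,e^-)\ge w(e^+)/3\quad\text{for every edge }e, \tag{5.3}
$$

$$
H(e,f^+)=H(e,e^-)\quad\text{whenever }e\ne f\text{ and }e^-=f^-. \tag{5.4}
$$

*Then there is a family of at most $C$ damped profiles with*

$$
\sum_yH_y\equiv H,\qquad |y|\le Z/G,\qquad \sum_yy(\iota)y(\sigma)=0\quad(\sigma\ne\iota).
$$

*Proof.* See Appendix A. ∎

### 5.3. The counter

**Coupling between digits.** For $1\le i\le D+1$, let $\pi_i(k)$ be the signed offset of $k$ from $P_i\mathbb Z$ if this offset lies in $[-n,n]$. Otherwise, let it be the residue class of $k$ modulo $n$, regarded as a different symbol. Define $I_0=0$ and

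$$
I_i(k,j)=\mathbf 1[\pi_i(k)=\pi_i(j)]\cdot\begin{cases}-E_i,&P_i\mid k,\\ u_i,&\text{otherwise.}\end{cases}
$$

The state $\sigma_i(k)$ determines $\pi_{i+1}(k)$, and also $\pi_i(k)$ if $i\ge1$. Hence $I_i-I_{i+1}$ defines a kernel on $\Gamma_i$, with $k$ represented by $e^+$ and $j$ by $\sigma$. We treat $\iota$ as time $0$ and assign the value $0$ at $*$. This kernel vanishes at $\sigma=e^-$.

We will choose profiles on $\Gamma_i$ whose kernels sum to $I_i-I_{i+1}$, up to $\equiv$. These sums telescope over $i$. We first specify three kinds of profiles explicitly and then apply Lemma 5.1 to the remainder.

**Reservoir profiles.** Define $Q_i$ on the vertices other than $*$ as follows. It is $0$ at $\iota$ and at $\sigma_i(0)$. It is constant along edges whose two ends have height $0$. It increases by $3w(e^+)$ along every other edge $e$, except the edge into $\sigma_i(0)$. Then $0\le Q_i\le6mnE_i=E_{i+1}/2$.

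With $Z_0=(2-2^{p-1})Z^{p-1}$, take the two profiles

$$
Z-2Q_i/Z_0\qquad\text{and}\qquad 2Z+Q_i/Z_0,
$$

both extended by $0$ at $*$. For $\sigma\ne*$, their kernels sum to a function of $e$ minus $\lambda(e)Q_i(\sigma)$. Since $Q_i/(Z_0Z)\le C/D$, (2.2) shows that $\lambda(e)\to1$ uniformly. We may thus assume $0.9\le\lambda(e)\le1.1$.

**Fork profiles.** For each fork whose children $\sigma,\sigma'$ have the same value of $\pi_{i+1}$, take $\sqrt{u_{i+1}}\,(\mathbf 1_\sigma-\mathbf 1_{\sigma'})$. This profile is damped.

**Starting profiles.** On $\Gamma_D$ only, take $D$ profiles that equal $Z$ at $\iota$ and $Z/2$ at every state. Take one more that equals $\sqrt DZ$ at $\iota$ and $\frac52\sqrt DZ$ at every state. All of them vanish at $*$.

**The remainder.** Let $H$ be $I_i-I_{i+1}$ minus the kernels of these explicit profiles. We check the hypotheses of Lemma 5.1.

The coupling has seminorm at most $CG$. The reservoir and fork profiles contribute at most $C$. The starting profiles contribute at most $CD^2G$, since their total kernel is $O(D\Omega)$ and is constant in $\sigma$ on the states. Thus $\|H\|\le G^2$.

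At a fork, $Q_i$ is constant and the two children have different values of $\pi_i$. The only violation of (5.4) comes from $I_{i+1}$, and the fork profile cancels it.

The starting profiles affect (5.3) only on the edge leaving $\iota$. They increase the left-hand side there by $\big(D/4-O(D^{p/2})\big)(1+o(1))\Omega>0$. Omitting this term, we have the following lower bounds.

| Edge $e$ | Lower bound for $H(e,e^+)-H(e,e^-)$ |
|---|---|
| both ends of height $0$ (so $i\ge1$) | $u_i-2u_{i+1}\ge u_i/3$ |
| any other edge with head of height below $n$ | $2.7w(e^+)-u_{i+1}\ge w(e^+)$ |
| head of height $n$, other than $\sigma_i(0)$ | $2.7E_i-E_i-u_{i+1}\ge E_i$ |
| head $\sigma_i(0)$ | $E_{i+1}-E_i-0.55E_{i+1}\ge E_i$ |

So Lemma 5.1 applies, and we add the profiles that it provides.

**The trajectory.** For $1\le j<T$, let $y_j$ list the values of all profiles of all the graphs $\Gamma_i$ at $\sigma_i(j)$. Let $y_0$ and $y_*$ list their values at $\iota$ and $*$. For $1\le k<T$, the inner product in (5.1) is a function of $k$ plus

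$$
\sum_{i=0}^D(I_i-I_{i+1})(k,j)=-I_{D+1}(k,j)=0 .
$$

It remains to treat $k=0$. For $1\le j<T$, each reservoir pair contributes $5Z^2$ to $\langle y_0,y_j\rangle$. The starting profiles contribute $3DZ^2$, and all other profiles together contribute $0$. Thus

$$
\langle y_0,y_j\rangle=(8D+5)Z^2,\qquad \langle y_0,y_0\rangle=(7D+5+o(1))Z^2,\qquad \langle y_0,y_*\rangle=0 .
$$

Append one final coordinate that vanishes for $1\le j<T$. Give it the value $t_0=((8D+5)Z^2-\|y_0\|_2^2)^{1/2}$ at $j=0$ and the value $(8D+5)Z^2/t_0$ at $*$. This does not affect the cases $k\ge1$, and now $\langle y_0,y_j\rangle=(8D+5)Z^2$ for every $j$. So (5.1) holds.

Since $t_0\sim\sqrt DZ$, the dimension $K$ and the vectors satisfy

$$
D\le K\le CD,\qquad \|y_*\|_p\le9\sqrt DZ,\qquad \|y_j\|_p\ge D^{1/p}Z/2,\qquad \|y_j\|_2\le C\sqrt DZ \tag{5.5}
$$

for $0\le j<T$.

### 5.4. Stability

Let $F(y)$ minimize $\sum v^2/h(y)$ over $v$ in the affine hull of $y_0,\dots,y_{T-1},y_*$. By (5.1), $F(y_{j-1})=y_j$.

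**Lemma 5.2.** *There is a constant $C$ with the following property. If $\|\tilde y_{-1}\|_2\le\Omega^{-C}$ and $\|\tilde y_j-F(\tilde y_{j-1})\|_2\le\Omega^{-C}$ for $0\le j<T$, then $\|\tilde y_j-y_j\|_2\le1$ for $0\le j<T$.*

*Proof.* Put $\delta_j=\tilde y_j-y_j$ and $|v|_j^2=\sum v^2/h(y_{j-1})$, with $y_{-2}=0$. These norms are within a factor $\Omega^C$ of the Euclidean norm.

Write $\theta=h(y_j)$, $\tilde\theta=h(\tilde y_j)$, $g=y_{j+1}/\theta$, and $d=F(\tilde y_j)-y_{j+1}$. The two optimality conditions, tested against $d$, give

$$
\sum d^2/\tilde\theta=\sum g\,(\tilde\theta-\theta)\,d/\tilde\theta .
$$

By the Cauchy–Schwarz inequality and Taylor's formula, if $\|\delta_j\|_2\le\Omega^{-1}$, then

$$
|d|_{j+1}\le|g\,h'(y_j)\,\delta_j|_{j+1}+\Omega^C|\delta_j|_j^2 . \tag{5.6}
$$

Consider one coordinate, and let $c_j=y_j^2/h(y_{j-1})$ be its cost. If $y_j=0$, then $h'(y_j)=0$. Otherwise, (2.2) gives

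$$
\frac{g^2h'(y_j)^2}{h(y_j)}\le\frac{c_{j+1}}{y_j^2}=\frac{c_{j+1}}{c_j}\cdot\frac1{h(y_{j-1})}.
$$

Let $j\ge2$. The quotient $c_{j+1}/c_j$ is at most $1$ for damped profiles and for starting profiles, and the final coordinate vanishes. For reservoir profiles, the quotient is at most $\exp(C(\omega_j+\omega_{j+1}))$, where

$$
\omega_j=\frac1\Omega\sum_{i=0}^D\big|Q_i(\sigma_i(j))-Q_i(\sigma_i(j-1))\big|,\qquad
\sum_{j=1}^{T-1}\omega_j\le\frac1\Omega\sum_{i=0}^Dm^{D-i}E_{i+1}\le\frac2D .
$$

For $j\le1$, we bound the linear term in (5.6) by $\Omega^C|\delta_j|_j$. In all cases, this term is at most $L_j|\delta_j|_j$, with $L_j\ge1$ and $\prod_jL_j\le\Omega^C$.

While $|\delta_j|_j\le\Omega^{-C}/T$, the quadratic term increases $L_j$ by a factor of at most $1+1/T$. Errors of size $\zeta$ per step thus accumulate to at most $3(T+1)\Omega^C\zeta$. Since $T\le C\Omega$, the claim follows by induction when $\zeta$ is a sufficiently negative power of $\Omega$. ∎

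### 5.5. Proof of Theorem 4.2

Choose $\Omega$ so that $Z=c_0\varepsilon^{-1}(\log(1/\varepsilon))^{-1/2}$. Then $D$ is comparable to $\log(1/\varepsilon)$. For a small constant $c_0$, we have $c\le9\varepsilon\sqrt DZ\le1$. By (5.2), $T\ge\varepsilon^{-q+\gamma}$.

Let the columns of $\Psi$ be an orthonormal basis of the span of $y_0,\dots,y_{T-1},y_*$. Set

$$
A=y_0^T\Psi/\|y_0\|_2,\qquad \nu=\varepsilon\|y_0\|_2,\qquad b=2\nu .
$$

Then $\mathcal F=\{x:\nu\le Ax\le3\nu\}$. By homogeneity, every minimizer in (2.1) satisfies $Ax=\nu$. By (5.1) with $k=0$, the set $\{\Psi x:Ax=\nu\}$ is $\varepsilon$ times the affine hull used above. Hence $\Psi\mathcal T(x)=\varepsilon F(\Psi x/\varepsilon)$.

By (5.5), $\nu\le R\le\varepsilon\|y_*\|_p\le1$. We have $\Lambda\le1$, and the vector $x$ with $\Psi x=2\varepsilon y_*$ has zero residual. Therefore

$$
\kappa\le18\sqrt D/\sqrt{8D+5}\le7 .
$$

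This proves (a). For (b), apply Lemma 5.2 to $\tilde y_j=\Psi x_{j+1}/\varepsilon$ and use (5.5). ∎

## 6. Conclusion and outlook

For transforms with independent rows, the number of reweightings grows only polylogarithmically in $1/\varepsilon$, in line with the observation in [12]. For general transforms, the worst-case number is $\varepsilon^{-(2-p)+o(1)}$, however accurately the subproblems are solved.

The lower bound has very large constants and uses an unstructured transform, so it does not predict typical behavior. It remains open whether the two-dimensional gradient with bounded $\kappa$ behaves as in Theorem 4.1 or as in Theorem 4.2. Our results also do not cover PS-GKS when its subspace is too small to resolve the subproblems, or IAS with a hyper-prior that changes during the iteration.

## Appendix A. Proof of Lemma 5.1

We decompose a kernel into elementary terms and realize each term with a small error. A fixed point argument then removes the error.

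### A.1. Decomposition

A *valley* is the set of states visited strictly between two consecutive multiples of $P_i$ whose height is at most a given number in $\{0,\dots,n-1\}$. Let $\mathcal S$ consist of all valleys and all singletons. Any two members of $\mathcal S$ are nested or disjoint. A valley contains either a fork and both its children, or none of the three.

For $S\in\mathcal S$, let $w(S)=\max_Sw$, and let $d(\sigma)$ be the directed distance from $\sigma$ to $S$. We use two properties.

- **(P1)** If a fork is not in $S$, then at most one of its children has $d\le s+2$.
- **(P2)** If an edge $f$ is not contained in $S$ and $d(f^+)\le s+2$, then $d(f^-)=d(f^+)+1$.

For (P1), recall that $n>s+3$. Within $s+2$ steps, one child reaches only states of the loop, and the other reaches only states of the next ascent with height below $n$. A member of $\mathcal S$ meeting both sets is a valley that contains the fork. Property (P2) follows from (P1) and the fact that, after leaving $S$, at least $n-1$ steps are needed to return.

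Fix an edge $e$. For $S\in\mathcal S$, let $\hat S$ be the smallest member strictly containing $S$, or the whole vertex set if there is none. Choose a representative $\sigma_S$ of each such set: $e^-$ if possible, otherwise $e^+$ if possible, and otherwise any fixed element. Telescoping gives, for every kernel $H'$,

$$
H'(e,\cdot)=H'(e,e^-)+\sum_{S\in\mathcal S}X_{e,S}\mathbf 1_S,\qquad X_{e,S}=H'(e,\sigma_S)-H'(e,\sigma_{\hat S}). \tag{A.1}
$$

Let $H'$ satisfy (5.4) and $\|H'-H\|\le1/4$. Three observations restrict the coefficients.

- If $e^-\in S$, then $X_{e,S}=0$.
- If $e^-\notin S$ and $e^+\in S$, then $X_{e,S}\ge0$ by (5.3).
- If $e^+\notin S$ and $d(e^-)=1$, then $S$ consists of the other child of the fork $e^-$. So $X_{e,S}=0$ by (5.4).

We therefore retain only the pairs $(e,S)$ with $e^-\notin S$ and either $e^+\in S$ or $d(e^-)\ge2$.

For $S\ne\{*\}$, the vertices $\sigma_S$ and $\sigma_{\hat S}$ are joined by an undirected path of length at most $C$ whose budgets are at most $Gw(S)$. For $S=\{*\}$, we pass through $\iota$. In both cases, $|X_{e,S}|\le G^4w(S)$. Set $B_S=G^{-s-4}w(S)$. By (5.2) and $G^{s+8}\le\Omega^{\eta^2}$,

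$$
B_S\ge\Omega^{4\eta},\qquad |X_{e,S}|\le B_S^{1+\eta}. \tag{A.2}
$$

Furthermore,

$$
B_S\le G^{-2}w(\sigma)\quad\text{for every }\sigma\notin S\text{ within undirected distance }s+2\text{ of }S. \tag{A.3}
$$

### A.2. A damped profile for each pair

For $B\ge0$, define $\rho_0=0$ and $\rho_{j+1}=\sqrt{B\,h(\rho_j)}$. The sequence is nondecreasing, and an edge from the value $\rho_j$ to the value $\rho_{j+1}$ has cost $B$. For $B\ge1$ and $j\ge1$, induction using (2.2) gives

$$
B^{\alpha_j}\le\rho_j\le2B^{\alpha_j},\qquad \alpha_j=\frac{1-(q/2)^j}{p}. \tag{A.4}
$$

In particular, $2\alpha_2=1+q/2$ and $\alpha_3-\alpha_2=q^2/8$.

For each retained pair $(e,S)$, we define a nonnegative profile $y$ that depends on one parameter. It is zero wherever no value is specified. We write $t=y(e^-)$ and $a=y(e^+)$, and we write $z$ for its constant value on $S$.

**Near case: $d(e^-)\le s+1$.** The parameter is $B\ge0$. Set $y(\sigma)=\rho_{d(e^-)+1-d(\sigma)}$ when $d(\sigma)\le d(e^-)$, and set $y(e^+)=\rho_2$.

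These rules are consistent. By (P2), either $d(e^+)=d(e^-)-1$ or $d(e^+)>s+2$. In the second case, $e^-$ is a fork, $e$ is the only edge into $e^+$, and $y$ vanishes on the successors of $e^+$.

By (P2), every edge into the support of $y$ has cost $B$, except for edges inside $S$, which have cost $z^2/h(z)\le B$. Edges leaving $S$ have cost $0$. Thus $y$ is damped.

**Far case: $d(e^-)\ge s+2$,** possibly infinite. The parameter is $t\ge0$. Take $B=B_S$ and set $y(\sigma)=\rho_{s-d(\sigma)}$ when $d(\sigma)<s$. Let $h_e$ be the largest value of $h(y)$ at a predecessor of $e^-$, or $1$ if there is none. Set

$$
y(e^-)=t,\qquad y(e^+)=a=t\sqrt{h(t)/h_e}.
$$

This profile is damped provided that

$$
\max(a^2,t^2)\le z^2/h(z). \tag{A.5}
$$

Indeed, edges into $\{d<s\}$ have cost $B_S$, or cost $z^2/h(z)\le B_S$ if they lie inside $S$. All other edges have cost at most $\max(a^2,t^2)$. Edges into $e^-$ have cost at least $t^2/h_e=\operatorname{cost}_y(e)$. Apart from $e$, all edges leaving $e^-$ or $e^+$ have cost $0$.

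In both cases, let $y^0$ be $y$ with its value at $e^-$ replaced by $0$. This lowers the costs of edges into $e^-$ and raises those of edges out of $e^-$. No condition is imposed at a zero, so $y^0$ is damped whenever $y$ is.

### A.3. Cancellation by signs

For a vertex set $L$, let $[y]_L$ be the family of profiles $\chi y$, where $\chi$ ranges over the $N_L$ sign patterns that are constant on $L$. Since $h$ is even, signs do not change costs. The total kernel of this family is $N_LH_y(f,\sigma)$ if $\sigma=f^+$ or if both $\sigma$ and $f^+$ lie in $L$. Otherwise it is zero.

**If $e^+\in S$,** take the family $[y^0]_S$. Its kernel in row $e$ is $N_Sz^2\mathbf 1_S$, which we call the main term.

**If $e^+\notin S$,** let $L=S\cup\{e^+\}$, and let $y'$ be $y$ with the sign at $e^+$ reversed. Take both $[y^0]_L$ and $[y']_L$. No edge leads from $e^-$ into $S$. Hence all entries that couple $e^+$ with $S$ cancel between the two families, except in row $e$. There they leave the main term

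$$
N_L\,az\big(1-1/h(t)\big)\mathbf 1_S .
$$

Reversing the sign at $e^+$ in both families reverses this term and changes nothing else.

In each case, the coefficient of the main term increases continuously and strictly from $0$ to $\infty$ with the parameter. We choose the parameter and the sign so that it equals $X_{e,S}$.

Every remaining term lies in some row $f$ and has the form

$$
\text{(number of sign patterns)}\cdot\operatorname{cost}(f)\cdot\mathbf 1_{S'},\qquad S'=\begin{cases}S,&f^+\in S,\\ \{f^+\},&f^+\notin S.\end{cases} \tag{A.6}
$$

These error terms depend continuously on $X_{e,S}$ and satisfy (5.4).

The sum of $y(\iota)y(\sigma)$ over the chosen families vanishes for $\sigma\ne\iota$. This follows from averaging over signs, unless $S=\{\iota\}$ and $\sigma=e^+$. In that case, the two families cancel.

### A.4. Error estimates

We show that every cost in (A.6) is at most $CG^{-2}w(S')$.

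**Near case with $e^+\in S$.** Here $\rho_2^2\le B_S^{1+\eta}$. Since $2\alpha_2>1+\eta$, (A.4) gives $B\le B_S$. All costs other than the main term are at most $B$, so (A.3) applies.

**Near case with $e^+\notin S$.** All costs are at most $\rho_2^2$. If $B\le1$, then $\rho_2^2\le2$. If $B\ge1$, then $1-1/h(t)\ge1-1/h(1)>0$, and hence $B^{\alpha_2+\alpha_3}\le az\le CB_S^{1+\eta}$. In either case,

$$
B\le\rho_2^2\le CB_S^{(1+\eta)(1-q^2/16)}\le B_S ,
$$

and (A.3) applies again.

**Far case.** By (A.4), $z^p\ge B_S^{1-\eta}$, so $z^2/h(z)\ge B_S^{1-\eta}/2$. If $t\le1$, then $a^2\le2$. If $t\ge1$, then $az\le CB_S^{1+\eta}$ and $t^{2+q}\le a^2h_e\le(az)^2h(z)/z^2$. In either case,

$$
a^2\le CB_S^{2-2/p+4\eta},\qquad t^2\le CB_S^{(2+6\eta)/(2+q)} .
$$

The two exponents are at most $1-q/2+4\eta$ and $1-q/3+3\eta$. Both are less than $1-\eta$, which proves (A.5).

Edges into $\{d<s\}$ have cost at most $B_S$ and are covered by (A.3). Edges into $e^+$ have cost at most $a^2$, and $a^2\le CG^{-2}u_D$ by (5.2). Edges into $e^-$ have cost at most $t^2$. If $h_e=1$, then $t\le a$. Otherwise, $e^-$ is within undirected distance $s$ of $S$, and we use $t^2\le B_S$ and (A.3).

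In all cases, the values of the profiles are at most $2B_S^{1/p}\le Z/G$.

### A.5. Removing the error

A kernel whose only nonzero row is $\mathbf 1_{S'}$ has seminorm at most $G/w(S')$. The numbers of pairs and of sign patterns are bounded by $C$. By (A.1), the profiles chosen for $H'$ therefore satisfy

$$
\sum_yH_y\equiv H'+\mathcal E(H'),\qquad \|\mathcal E(H')\|\le C/G\le1/4 .
$$

The map $\mathcal E$ is continuous, and its values satisfy (5.4).

Consider the kernels $Y$ that satisfy (5.4) and $\|Y\|\le1/4$, taken modulo $\equiv$. They form a compact convex set in a finite-dimensional space. The map $Y\mapsto-\mathcal E(H+Y)$ sends this set into itself, so it has a fixed point by Brouwer's theorem. The profiles chosen for $H'=H+Y$ then satisfy $\sum_yH_y\equiv H$. ∎

## References

1. A. Y. Aravkin, J. V. Burke, and D. He, *IRLS for sparse recovery revisited: Examples of failure and a remedy*, arXiv:1910.07095 (2019).
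2. A. Beck, *On the convergence of alternating minimization for convex programming with applications to iteratively reweighted least squares and decomposition schemes*, SIAM J. Optim., 25 (2015), pp. 185–209.
3. D. Calvetti, M. Pragliola, E. Somersalo, and A. Strang, *Sparse reconstructions from few noisy data: Analysis of hierarchical Bayesian models with generalized gamma hyperpriors*, Inverse Problems, 36 (2020), 025010.
4. C. Cartis, N. I. M. Gould, and Ph. L. Toint, *On the complexity of steepest descent, Newton's and regularized Newton's methods for nonconvex unconstrained optimization problems*, SIAM J. Optim., 20 (2010), pp. 2833–2852.
5. T. F. Chan and P. Mulet, *On the convergence of the lagged diffusivity fixed point method in total variation image restoration*, SIAM J. Numer. Anal., 36 (1999), pp. 354–367.
6. I. Daubechies, R. DeVore, M. Fornasier, and C. S. Güntürk, *Iteratively reweighted least squares minimization for sparse recovery*, Comm. Pure Appl. Math., 63 (2010), pp. 1–38.
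7. L. Diening, M. Fornasier, R. Tomasi, and M. Wank, *A relaxed Kačanov iteration for the p-Poisson problem*, Numer. Math., 145 (2020), pp. 1–34; see also arXiv:1702.03844.
8. A. Ene and A. Vladu, *Improved convergence for $\ell_\infty$ and $\ell_1$ regression via iteratively reweighted least squares*, arXiv:1902.06391 (2019).
9. V. Klee and G. J. Minty, *How good is the simplex algorithm?*, in Inequalities III, Academic Press, 1972, pp. 159–175.
10. C. Kümmerle, T. Masak, and D. Stöger, *Tight majorizations and convergence rates of nuclear norm minimization IRLS*, arXiv:2608.23765 (2026).
11. C. Kümmerle, C. Mayrink Verdun, and D. Stöger, *Iteratively reweighted least squares for basis pursuit with global linear convergence rate*, arXiv:2012.12250 (2020).
12. J. Lindbloom, M. Pasha, J. Glaubitz, and Y. Marzouk, *Priorconditioned sparsity-promoting projection methods for deterministic and Bayesian linear inverse problems*, arXiv:2505.01827 (2025).
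13. M. Pasha, E. de Sturler, and M. Kilmer, *A provably convergent MM-GKS variant for large-scale inverse problems*, arXiv:2609.17229 (2026).
14. D. Straszak and N. K. Vishnoi, *IRLS and slime mold: Equivalence and convergence*, arXiv:1601.02712 (2016).
15. A. B. Taylor, J. M. Hendrickx, and F. Glineur, *Smooth strongly convex interpolation and exact worst-case performance of first-order methods*, Math. Program., 161 (2017), pp. 307–345.
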